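\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\RR{\mathbb R}
\def\T{{\cal T}}
\def\F{{\cal F}}
\def\dist{\mathop{\rm dist}}

\begin{document}

\title{Proportionally Fair Euclidean Clustering: A Counterexample to the $2/\sqrt3$ Conjecture and Dimension-Free Guarantees Below 2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proportional fairness is a standard way to require that a clustering represent its data. A set of $k$ centers is $\rho$-fair for $n$ points if no $\lceil n/k\rceil$ of the points have a common location that is more than $\rho$ times closer to each of them. For Euclidean data, Micha and Shah proved that $\rho=2$ is always attainable and that $\rho<2/\sqrt3$ is not, and they conjectured that $2/\sqrt3\approx1.155$ is the right value. In this paper we disprove the conjecture. For every $k\ge5$, already in the plane, a factor of $(3+\sqrt5)/4\approx1.309$ is necessary. The same argument raises the lower bound for the $\ell_1$ and $\ell_\infty$ distances from $1.4$ to $3/2$. We also give a clustering rule that packs small balls and then shifts each center by one step. It attains $2-\Omega(1/\log k)$ for any dimension and any number of points. Finally, we show that $(1+\gamma)k$ centers attain $2-\Omega(\gamma)$, independently of $k$ as well.
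\end{abstract}

\section{Introduction}

Center-based clustering is one of the oldest tools of unsupervised learning. Objectives such as $k$-means and $k$-median add up the distances from the observations to their centers, and they work well when only the total matters.

However, the observations are often people, and the centers are facilities or representatives chosen for them. A solution with small total cost can then neglect a large and compact group. Chen, Fain, Lyu and Munagala \cite{chen} proposed that any $n/k$ of the $n$ observations should be entitled to one of the $k$ centers. A clustering is $\rho$-fair if no such group can name a location that improves the distance of every member by a factor larger than $\rho$. A $1$-fair clustering need not exist, so the basic problem is to find the smallest factor that can always be guaranteed.

In this paper we study the usual setting of machine learning, where the data lie in $\RR^d$ and the centers can be placed anywhere. Micha and Shah \cite{micha} showed that the optimal factor for the Euclidean distance lies in $[2/\sqrt3,\,2]$, and conjectured that the lower end is attainable.

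Our results are the following:
\begin{itemize}
\item We disprove the conjecture. For every $k\ge5$ and $d\ge2$ there are data sets on which no factor below $(3+\sqrt5)/4$ is possible. For the $\ell_1$ and $\ell_\infty$ distances in dimension $d\geq 3$ we obtain the lower bound $3/2$ (Theorem \ref{thm:lower}).
\item We prove that $2$ is not the optimal factor for any $k$, even when the dimension and the sample size are unbounded. The factor $2-1/(1800\ln(100k))$ is always attainable (Theorem \ref{thm:exact}).
\item We remove the dependence on $k$ at an arbitrarily small cost. The factor $2-10^{-6}\gamma$ is attainable with $(1+\gamma)k$ centers, and also with $k$ centers against groups of size $(1+\gamma)n/k$ (Theorem \ref{thm:slack}).
\end{itemize}
These results settle the conjecture, but they do not determine the optimal factor. We have not optimized the constants in the upper bounds.

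\section{Related Work}

Proportionally fair clustering was introduced in \cite{chen} for an arbitrary metric space with a prescribed set of feasible centers. That paper gave the Greedy Capture algorithm, which grows balls and opens a center whenever a ball collects $\lceil n/k\rceil$ unassigned points. It proved the upper bound $1+\sqrt2$ and the lower bound $2$. Cookson, Deltl and Oh recently raised this lower bound above $2$ \cite{cookson1}. They also proved that $2$ is attainable in every metric space if the data points are feasible centers \cite{cookson2}. Related notions of fairness, including versions with enlarged groups, are studied in \cite{aziz,unify,kellerhals,li}.

The closest work to ours is \cite{micha}. It shows, using Apollonius balls, that Greedy Capture is $2$-fair for unrestricted centers in Euclidean space. It also gives the lower bounds $2/\sqrt3$ for $\ell_2$ and $1.4$ for $\ell_1$ and $\ell_\infty$.

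The constant $2/\sqrt3$ comes from an equilateral triangle that is served by a single center. The same configuration governs the $\beta$-plurality problem in the plane \cite{aronov}, and was conjectured in \cite{filtser} to govern it in all dimensions. Our counterexample uses a pentagon that is served by two centers, so it has no bearing on that single-center question. The device of using distant copies of one configuration is from \cite{chen,micha}.

Our upper bounds use the Apollonius description of a deviating group \cite{micha,filtser} and three ideas from approximation algorithms. These are two-for-one exchanges in set packing \cite{hurkens}, the use of a power of the natural weights as the objective \cite{berman}, and the choice of the cheapest among many cuts \cite{hochbaum}. Table \ref{tab:cmp} compares the guarantees.

\begin{table}[ht]
\centering
\caption{Bounds on the fairness factor for unrestricted centers in $\RR^d$}\label{tab:cmp}
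\scalebox{0.85}{
\begin{tabular}{l|cccc}
\hline
Result & Distance & Centers & Lower bound & Upper bound\\
\hline
Chen et al.\ \cite{chen} & any & $k$ & $-$ & $1+\sqrt2$\\
Cookson et al.\ \cite{cookson2} & any & $k$ & $-$ & $2$\\
Micha and Shah \cite{micha} & $\ell_1,\ell_\infty$ & $k$ & $1.4$ & $-$\\
Micha and Shah \cite{micha} & $\ell_2$ & $k$ & $2/\sqrt3$ & $2$\\
\hline
This paper & $\ell_1,\ell_\infty$ & $k$ & $3/2$ & $-$\\
This paper & $\ell_2$ & $k$ & $(3+\sqrt5)/4$ & $2-\Omega(1/\log k)$\\
This paper, $0<\gamma<1/5$ & $\ell_2$ & $(1+\gamma)k$ & $(3+\sqrt5)/4$ & $2-\Omega(\gamma)$\\
\hline
\end{tabular}}
\end{table}

\section{Formulation and Algorithm}\label{sec:form}

We are given $n$ \emph{agents} located in $\RR^d$ and an integer \emph{quota} $q\ge1$. Several agents may have the same location, and we use the same letter for an agent and its location. A \emph{coalition} is a set of exactly $q$ agents.

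Let $\rho\ge1$ and let $X\subset\RR^d$ be a finite nonempty set of centers. A coalition $S$ \emph{$\rho$-blocks} $X$ if there is a \emph{witness} $y\in\RR^d$ with
\[
\rho\,\|x-y\|<\dist(x,X)\qquad\text{for all }x\in S.
\]
The set $X$ is \emph{$\rho$-fair} if no coalition $\rho$-blocks it. Fairness is preserved when centers are added or $\rho$ is increased. Unless stated otherwise, the quota for $k$ clusters is $q=\lceil n/k\rceil$ and the norm is Euclidean.

\subsection{Packings and Threats}

Let $c_S$ and $r_S$ be the center and the radius of the smallest closed ball containing $S$. Two coalitions $S,T$ are \emph{close} if
\[
\|c_S-c_T\|+|r_S-r_T|\le\tfrac32\min(r_S,r_T).
\]
They \emph{conflict} if they share an agent or are close. In particular, every coalition conflicts with itself. A \emph{packing} is a family of coalitions in which no two distinct members conflict. A packing has at most $n/q$ members.

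The algorithms have a small parameter $\eta>0$. A point $p$ is an \emph{admissible center} for a coalition $G$ if $\|p-c_G\|\le\eta r_G$. A coalition $S$ \emph{threatens} $G$ if it shares an agent with $G$ and $(2-3\eta)$-blocks $\{c_G\}$.

\subsection{Placing One Center by a One Step Shift}

Suppose that $S$ threatens $G$ and is not noticeably smaller than $G$. We will see that the two enclosing balls are then almost equal in size and almost tangent, and that the shared agents lie near the point of tangency. A small step from $c_G$ toward that point removes the threat. If several such threats conflict pairwise, their directions differ by little more than $60^\circ$, and a single step removes all of them. This step is Algorithm \ref{alg:shift}.

\begin{algorithm}[ht]
\caption{{\bf Placing One Center (Shift)}}\label{alg:shift}
\begin{algorithmic}
\STATE {\bfseries Input:} Coalition $G$, family $\T$ of coalitions that threaten $G$.
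\STATE {\bfseries Output:} An admissible center for $G$.
\IF{$\T=\emptyset$}
\STATE Return $c_G$.
\ELSE
\STATE Choose any $T\in\T$ and $z\in T\cap G$. Return $c_G+\eta(z-c_G)$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Placing Multiple Centers}

If $G$ has two threats that do not conflict, we would rather open centers for them than for $G$. We therefore choose a packing that no such exchange can improve.

Algorithm \ref{alg:weighted} gives each coalition the weight $r_S^{-A}$. The exponent $A$ is large enough that a coalition outweighs all the noticeably larger members of the packing that it meets. The step $\eta$ is small enough that two threats outweigh the coalition they threaten.

\begin{algorithm}[ht]
\caption{{\bf Weighted Packing and Shifting (WPS)}}\label{alg:weighted}
\begin{algorithmic}
\STATE {\bfseries Input:} Agents, quota $q$, integer $m\ge\min(\lfloor n/q\rfloor,q)$.
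\STATE {\bfseries Output:} A set of centers.
\STATE Set $A=51\ln(100m)$, $\eta=1/(7A)$ and $w(S)=r_S^{-A}$.
\STATE Find a packing $I$ that maximizes $\sum_{G\in I}w(G)$.
\STATE For each coalition $S$, let $N(S)=\{H\in I: H\cap S\ne\emptyset,\ r_H>1.02\,r_S\}$.
\FOR{$G\in I$}
\STATE Let $\T_G$ consist of the coalitions $S$ that threaten $G$ and conflict with no member of $I$ outside $\{G\}\cup N(S)$.
\STATE Open the center Shift$(G,\T_G)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:staged} instead works through the radii in increasing order and removes the coalitions it has dealt with. Where an exchange would cross the end of a stage, it opens a few extra centers. It only needs the \emph{essential} coalitions, which are the coalitions $S$ that share no agent with any coalition of radius at most $r_S/5$.

\begin{algorithm}[ht]
\caption{{\bf Staged Packing and Shifting (SPS)}}\label{alg:staged}
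\begin{algorithmic}
\STATE {\bfseries Input:} Agents, quota $q$, slack $\gamma\in(0,1]$.
\STATE {\bfseries Output:} A set of centers.
\STATE Set $\lambda=\sqrt{1.02}$, $L=\lceil340/\gamma\rceil$ and $\eta=1/(310L)$.
\STATE Let $\F$ be the family of essential coalitions. Choose an integer $i$ such that all their radii exceed $\lambda^{i-1}$.
\WHILE{$\F\ne\emptyset$}
\STATE For $0\le j\le L$, let $R_j=\lambda^i(1-3\eta)^{-j}$, and let $\alpha_j$ be the largest size of a packing in $\F$ with all radii at most $R_j$.
\STATE Choose $j<L$ minimizing $\alpha_{j+1}-\alpha_j$.
\STATE Among the packings attaining $\alpha_j$, let $I$ have the least sum of radii.
\STATE For $G\in I$, let $\T_G$ consist of the $S\in\F$ that threaten $G$ and conflict with no other member of $I$.
\STATE Let $J\subseteq\bigcup_{G\in I}\T_G$ be a largest packing with $|J\cap\T_G|\ne1$ for all $G\in I$.
\STATE Let $\T'_G$ consist of the members of $\T_G$ that conflict with no member of $J$.
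\STATE Open Shift$(G,\T'_G)$ for each $G\in I$, and open $c_T$ for each $T\in J$.
\STATE Delete from $\F$ every coalition that conflicts with a member of $I$.
\STATE Increase $i$ by $1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{Main Results}

We first collect the notation and the assumptions, and then give the lower bound followed by the upper bounds.

\subsection{Notations}
\begin{itemize}
\item $n,k,d$ - the numbers of agents, clusters and dimensions
\item $q$ - the size of a coalition
\item $c_S,r_S$ - the center and radius of the smallest ball containing $S$
\item $\eta$ - the relative length of the shift
\item $\tau=2-3\eta$ - the factor in the definition of a threat
\item $\rho_\eta=2-\eta/5$ - the factor attained after the shifts
\end{itemize}

\subsection{Assumptions}

The algorithms are analyzed under two assumptions.

\noindent{\bf A1: Nondegenerate Coalitions.} We have $n\ge q$, and no $q$ agents have the same location. Thus $r_S>0$ for every coalition $S$.

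\noindent{\bf A2: Small Shift.} We have $0<\eta\le1/1600$. Thus $\tau>1.998$ and $1/(\tau-1)<1.002$.

Both WPS and SPS choose $\eta$ so that A2 holds. Assumption A1 is removed by Lemma \ref{lem:zero} in the Appendix, so the theorems assume nothing about the data.

\subsection{Lower Bounds}

In a normed space, call $v_0,\dots,v_4$ a \emph{$D$-pentagon} if $\|v_i-v_{i+1}\|=1$ and $\|v_i-v_{i+2}\|=D$ for all $i$, with indices modulo $5$. We assume $1<D\le2$.

\begin{proposition}\label{prop:pentagon}
In a normed space, take $b$ translates of a $D$-pentagon and $e$ single sites, with distance more than $3$ between any two of these $b+e$ pieces. Put $t\ge1$ agents at each pentagon vertex and $2t$ agents at each single site, and let $q=2t$. If $1\le\rho<(1+D)/2$, then every $\rho$-fair set has at least $3b+e$ centers.
\end{proposition}

\begin{proof}
Let $X$ be $\rho$-fair. Each single site belongs to $X$, since otherwise its agents block with the site as witness.

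Fix one pentagon and write $f_i=\dist(v_i,X)$. We claim that
\begin{equation}
f_i+f_{i+1}\le\rho\qquad\text{for all }i.\label{eq:side}
\end{equation}
If one of the two terms is zero, the other is at most $1$. If both are positive and their sum exceeds $\rho$, take the point $y$ of the segment $[v_i,v_{i+1}]$ with $\|v_i-y\|=f_i/(f_i+f_{i+1})$. The $2t$ agents at $v_i$ and $v_{i+1}$ then block with witness $y$. This proves \eqref{eq:side}.

In particular, every vertex has a center within distance $3/2$. No center is within $3/2$ of two pieces, so it suffices to show that at least three centers are within $3/2$ of the pentagon.

Suppose there are at most two, and color each vertex red or blue according to a nearest center. Vertices $v_i,v_j$ of the same color satisfy $f_i+f_j\ge\|v_i-v_j\|$. The five diagonals form an odd cycle, so one of them has ends of the same color. We may assume that $v_1$ and $v_3$ are red, which gives $f_1+f_3\ge D$.

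If $v_0$ and $v_4$ have the same color, then $f_0+f_4\ge1$, and \eqref{eq:side} gives
\[
2\rho\ge(f_0+f_1)+(f_3+f_4)\ge D+1.
\]
Otherwise, by the reflection $i\mapsto4-i$, we may assume that $v_4$ is red and $v_0$ is blue. If $v_2$ is red, then $f_2+f_4\ge D$ and
\[
2\rho\ge(f_1+f_2)+(f_3+f_4)\ge2D.
\]
If $v_2$ is blue, then $f_0+f_2\ge D$ and
\[
2\rho\ge(f_0+f_1)+(f_2+f_3)\ge2D.
\]
Each case contradicts $2\rho<1+D$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k\ge5$ and let $n$ be a positive multiple of $2k$.
\begin{enumerate}
\item For the Euclidean distance and every $d\ge2$, there are $n$ agents in $\RR^d$ for which no set of $k$ centers is $\rho$-fair with $\rho<(3+\sqrt5)/4$.
\item For each of the distances $\ell_1$ and $\ell_\infty$ and every $d\ge3$, the same holds with $\rho<3/2$.
\end{enumerate}
If $5$ divides $k$, the agents can be chosen so that these conclusions hold for all sets of fewer than $6k/5$ centers, with the same quota $n/k$.
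\end{theorem}

\begin{proof}
The regular pentagon of side $1$ is a Euclidean $D$-pentagon with $D=(1+\sqrt5)/2$, so that $(1+D)/2=(3+\sqrt5)/4$. The following are $2$-pentagons:
\[
\begin{array}{ll}
\ell_1:&\tfrac12(1,0,1),\ \ \tfrac12(1,1,0),\ \ \tfrac12(-1,1,0),\ \ \tfrac12(-1,-1,0),\ \ \tfrac12(0,-1,1),\\[1mm]
\ell_\infty:&(0,1,2),\ \ (1,0,1),\ \ (2,1,0),\ \ (2,2,1),\ \ (1,2,2).
\end{array}
\]
In higher dimension we append zero coordinates.

Apply Proposition \ref{prop:pentagon} with $t=n/(2k)$, $b=2$ and $e=k-5$. There are $(5b+2e)t=n$ agents, the quota is $2t=n/k$, and $3b+e=k+1$ centers are needed. For the last statement take $b=2k/5$ and $e=0$.
\end{proof}

Since $(3+\sqrt5)/4>2/\sqrt3$, the conjecture of \cite{micha} fails already for ten points in the plane.

\subsection{Upper Bounds}

We begin with the guarantee for one center.

\begin{proposition}\label{prop:one}
Assume A1 and A2. Let $\T$ be a family of pairwise conflicting coalitions such that every $S\in\T$ threatens $G$ and has $r_S\ge(1-\eta/10)r_G$. Then $p={\rm Shift}(G,\T)$ is an admissible center for $G$, and no member of $\T$ $\rho_\eta$-blocks $\{p\}$.
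\end{proposition}

The next result passes from one center to many. The proofs of Propositions \ref{prop:one}, \ref{prop:wps} and \ref{prop:sps} are in the Appendix.

\begin{proposition}\label{prop:wps}
Under A1, WPS returns a $\rho_\eta$-fair set of at most $n/q$ centers.
\end{proposition}

\begin{theorem}\label{thm:exact}
Let $k\ge1$ and $m=\min(k,\lceil n/k\rceil)$. Any $n$ agents in a Euclidean space of any dimension admit a $\rho$-fair set of at most $k$ centers with
\[
\rho=2-\frac{1}{1800\ln(100m)}.
\]
\end{theorem}

\begin{proof}
Let $q=\lceil n/k\rceil$, so that $n/q\le k$. By Lemma \ref{lem:zero}, it suffices to find a $\rho$-fair set of at most $n'/q$ centers for any $n'$ of the agents that satisfy A1. Since $m\ge\min(\lfloor n'/q\rfloor,q)$, Proposition \ref{prop:wps} applies to these agents. It gives the factor
\[
\rho_\eta=2-\frac1{35A}=2-\frac{1}{1785\ln(100m)}\le\rho.\qedhere
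\]
\end{proof}

The logarithm appears because a small coalition can meet up to $m$ larger members of a packing. SPS avoids this by fixing the centers of small coalitions first.

\begin{proposition}\label{prop:sps}
Under A1, SPS returns a $\rho_\eta$-fair set of at most $(1+\gamma)n/q$ centers.
\end{proposition}

\begin{theorem}\label{thm:slack}
Let $k\ge1$, $0<\gamma\le1$ and $\rho=2-10^{-6}\gamma$. Any $n$ agents in a Euclidean space of any dimension admit
\begin{enumerate}
\item a set of at most $(1+\gamma)k$ centers that is $\rho$-fair for the quota $\lceil n/k\rceil$, and
\item a set of at most $k$ centers that is $\rho$-fair for the quota $\lceil(1+\gamma)n/k\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
In SPS we have $L\le341/\gamma$, so $\eta/5=1/(1550L)\ge10^{-6}\gamma$. By Proposition \ref{prop:sps} and Lemma \ref{lem:zero}, every quota $q\le n$ admits a $\rho$-fair set of at most $(1+\gamma)n/q$ centers. If $q>n$, any single center is fair. Substituting the two quotas gives the two statements.
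\end{proof}

\subsection{Computational Complexity}

WPS and SPS are finite procedures, but they optimize over packings of up to $\binom nq$ coalitions. Theorems \ref{thm:exact} and \ref{thm:slack} are therefore statements about which fairness factors exist. We do not claim a polynomial running time.

\section{Conclusion and Future Work}

We showed that the conjectured factor $2/\sqrt3$ for proportionally fair Euclidean clustering is not attainable, since two centers serving a pentagon lose a factor of at least $(3+\sqrt5)/4$. We also showed that the factor $2$ can be improved for every $k$, by an amount that depends on neither the dimension nor the sample size.

However, the optimal factor remains unknown. The gain in Theorem \ref{thm:exact} vanishes when $k$ and $n/k$ both grow, and Theorem \ref{thm:slack} needs a small slack. Thus we have not proved a single constant below $2$ for all $k$ and $d$ with exactly $k$ centers and the exact quota. Finding such a constant is the first direction for future work. The second is to replace the optimal packings in our algorithms by an efficient local search.

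\appendix

\section{Proofs}

We start with the reduction to A1 and two geometric lemmas.

\begin{lemma}\label{lem:zero}
Let $q\le n$ and $C\ge1$. Suppose that every set of $n'$ of the agents that satisfies A1 has a $\rho$-fair set of at most $Cn'/q$ centers. Then the $n$ agents have a $\rho$-fair set of at most $Cn/q$ centers.
\end{lemma}

\begin{proof}
As long as $q$ remaining agents have the same location, open a center there and remove these $q$ agents. A coalition containing a removed agent cannot block, because that agent is at distance zero from a center.

Suppose this stops after $j$ steps, leaving $n'=n-jq$ agents. If $n'<q$ we are done. Otherwise the remaining agents satisfy A1, and we use at most $j+Cn'/q\le Cn/q$ centers in total.
\end{proof}

From now on we assume A1 and A2. The next lemma is the Apollonius argument of \cite{micha,filtser}, combined with the optimality condition for the smallest enclosing ball.

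\begin{lemma}\label{lem:apollonius}
Let $t>1$, and suppose that $S$ $t$-blocks $\{p\}$ with witness $y$. Put
\[
o=y+\frac{y-p}{t^2-1},\qquad s=\frac{\|o-p\|}{t}.
\]
Then:
\begin{enumerate}
\item[(a)] $\|x-o\|<s$ for all $x\in S$;
\item[(b)] $r_S^2+\|c_S-o\|^2<s^2$;
\item[(c)] $\|x-p\|>(t-1)s>(t-1)r_S$ for all $x\in S$;
\item[(d)] $\|c_S-p\|^2>(t^2-1)r_S^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding both sides gives
\[
t^2\|x-y\|^2-\|x-p\|^2=(t^2-1)\left(\|x-o\|^2-s^2\right),
\]
which proves (a).

The center $c_S$ lies in the convex hull of the points of $S$ at distance $r_S$ from it, since otherwise a small move toward that hull would decrease the radius. Let $\theta_x$ be the corresponding convex weights. For every $u\in\RR^d$,
\begin{equation}
\sum_{x\in S}\theta_x\|x-u\|^2=r_S^2+\|c_S-u\|^2.\label{eq:variance}
\end{equation}
Taking $u=o$ and using (a) proves (b). For (c), we have $\|x-p\|\ge\|o-p\|-\|x-o\|>(t-1)s$, and $s>r_S$ by (b).

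Finally, average the inequality $t^2\|x-y\|^2<\|x-p\|^2$ with the weights $\theta_x$. By \eqref{eq:variance} this gives $t^2r_S^2<r_S^2+\|c_S-p\|^2$, which is (d).
\end{proof}

If $S$ threatens $G$, then part (c), applied to a shared agent, and part (d) give
\begin{equation}
r_S<\frac{r_G}{1-3\eta}\qquad\text{and}\qquad\|c_S-c_G\|>1.7\,r_S.\label{eq:threat}
\end{equation}
In particular $S$ and $G$ are not close, and $S\ne G$.

The following lemma implies that a blocking coalition conflicts with at most one member of a packing that is not noticeably larger than itself.

\begin{lemma}\label{lem:unique}
Suppose that $S$ $\rho_\eta$-blocks $X$, and that $X$ contains an admissible center for each of the coalitions $G$ and $G'$.
\begin{enumerate}
\item[(a)] $S$ and $G$ are not close.
\item[(b)] If $S$ conflicts with $G$ and $r_G\le1.02\,r_S$, then $S$ threatens $G$.
\item[(c)] If both $G$ and $G'$ satisfy the hypothesis of (b), then $G$ and $G'$ are close.
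\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $r_S=1$. Let $y$ be a witness for $S$ against $X$, and let $p\in X$ be admissible for $G$.

(a) If $S$ and $G$ were close, we would have
\[
\|p-c_S\|\le\|c_G-c_S\|+\eta r_G\le\|c_G-c_S\|+|r_G-1|+\eta\le1.5+\eta.
\]
This contradicts Lemma \ref{lem:apollonius}(d), because $\rho_\eta^2-1>2.99$.

(b) By (a), $S$ and $G$ share an agent. For each $x\in S$, Lemma \ref{lem:apollonius}(c) gives $\|x-p\|>0.99$. Hence $\|p-c_G\|\le1.02\,\eta\le1.04\,\eta\|x-p\|$, and
\[
\|x-c_G\|\ge(1-1.04\,\eta)\|x-p\|>(1-1.04\,\eta)\rho_\eta\|x-y\|\ge\tau\|x-y\|.
\]
So $S$ $\tau$-blocks $\{c_G\}$, with the same witness $y$.

(c) Apply Lemma \ref{lem:apollonius} with $t=\tau$ and witness $y$ to the points $c_G$ and $c_{G'}$, obtaining $(o,s)$ and $(o',s')$. Part (c) of that lemma, applied to an agent of $S\cap G$, gives
\[
1<s<\frac{r_G}{\tau-1}<1.02\cdot1.002 .
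\]
Thus $0.998<r_G\le1.02$, and part (b) of that lemma gives $\|c_S-o\|<0.212$. The same bounds hold for $G'$. Since the witness is the same for both,
\[
\|c_G-c_{G'}\|=(\tau^2-1)\|o-o'\|<3\cdot0.424=1.272.
\]
Therefore $\|c_G-c_{G'}\|+|r_G-r_{G'}|<1.3<\frac32\min(r_G,r_{G'})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
There is nothing to prove if $\T$ is empty. Otherwise, translate and rescale so that $c_G=0$ and $r_G=1$. Let $T$ and $z$ be chosen as in Algorithm \ref{alg:shift}. Then $p=\eta z$, which is admissible because $\|z\|\le1$.

For each $S\in\T$ fix an agent $x_S\in S\cap G$, with $x_T=z$. Apply Lemma \ref{lem:apollonius} to $S$ and the point $0$, with $t=\tau$. It gives $o$ and $s$ with $\|o\|=\tau s$ and
\begin{equation}
0.9999<r_S<s<\frac{\|x_S\|}{\tau-1}<1.002.\label{eq:radii}
\end{equation}
By part (b) of that lemma, $\|c_S-o\|<0.065$. By the parallelogram law and part (a),
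\[
\|2x_S-o\|^2=2\|x_S\|^2+2\|x_S-o\|^2-\|o\|^2<2-(\tau^2-2)s^2<0.092^2.
\]
Hence $\|2x_S-c_S\|<0.157$ for every $S\in\T$.

Since $S$ and $T$ conflict, $\|c_S-c_T\|\le r_S+r_T<2.004$. It follows that
\[
\|x_S-z\|<\tfrac12(2.004+2\cdot0.157)=1.159,
\]
so $\|x_S-z\|^2<1.35$. By \eqref{eq:radii} applied to $T$, we also have $\|z\|>0.997$, so $(1-\eta)\|z\|^2>0.99$. Therefore
\[
\|x_S-p\|^2=(1-\eta)\|x_S\|^2+\eta\|x_S-z\|^2-\eta(1-\eta)\|z\|^2\le1-0.64\,\eta,
\]
and
\[
\|x_S-p\|\le1-0.32\,\eta\le(1-\eta/5)(1-\eta/10)\le(\rho_\eta-1)r_S.
\]
By Lemma \ref{lem:apollonius}(c), $S$ does not $\rho_\eta$-block $\{p\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wps}]
We have $A>234$, so A2 holds. The packing $I$ is nonempty and has at most $\lfloor n/q\rfloor$ members, which bounds the number of centers.

The members of $I$ are disjoint, so $|N(S)|\le\min(\lfloor n/q\rfloor,q)\le m$ for every coalition $S$. Since $51\ln1.02>1$,
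\begin{equation}
\sum_{H\in N(S)}w(H)\le m\cdot1.02^{-A}\,w(S)\le0.01\,w(S).\label{eq:large}
\end{equation}

We check that each $\T_G$ satisfies the hypotheses of Proposition \ref{prop:one}. Let $S\in\T_G$. Then $S\notin I$, because $S\neq G$ and $S$ meets $G$. Removing $\{G\}\cup N(S)$ from $I$ and adding $S$ gives a packing. By the optimality of $I$ and \eqref{eq:large}, $w(G)\ge0.99\,w(S)$. Hence
\[
r_S\ge0.99^{1/A}\,r_G\ge\left(1-\frac{0.0101}{A}\right)r_G\ge(1-\eta/10)\,r_G.
\]
In the other direction, \eqref{eq:threat} and Bernoulli's inequality give
\[
w(S)>(1-3\eta)^Aw(G)\ge(1-3\eta A)\,w(G)=\tfrac47\,w(G).
\]
Suppose that $S,T\in\T_G$ do not conflict. Removing $\{G\}\cup N(S)\cup N(T)$ from $I$ and adding $S$ and $T$ gives a packing. Its weight exceeds that of $I$ by at least
\[
0.99\,(w(S)+w(T))-w(G)>\left(0.99\cdot\tfrac87-1\right)w(G)>0,
\]
which is impossible. So the members of $\T_G$ conflict pairwise, and Proposition \ref{prop:one} applies.

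Now suppose that a coalition $S$ $\rho_\eta$-blocks the output. By Lemma \ref{lem:unique}(a), $S$ is close to no member of $I$. Thus $S\notin I$, and every member of $I$ that conflicts with $S$ shares an agent with it. These members cannot all belong to $N(S)$, since by \eqref{eq:large} replacing them with $S$ would increase the weight.

So some $G\in I$ conflicts with $S$ and has $r_G\le1.02\,r_S$. By Lemma \ref{lem:unique}(b), $S$ threatens $G$. By Lemma \ref{lem:unique}(c), no other member of the packing has these two properties, so all other members that conflict with $S$ lie in $N(S)$. Hence $S\in\T_G$, which contradicts Proposition \ref{prop:one}.
\end{proof}

For SPS we need one more lemma.

\begin{lemma}\label{lem:essential}
If no essential coalition $\rho_\eta$-blocks $X$, then $X$ is $\rho_\eta$-fair.
\end{lemma}

\begin{proof}
Otherwise let $S$ be a blocking coalition of smallest radius. It is not essential, so it shares an agent $x$ with a coalition $T$ such that $r_T\le r_S/5<r_S$. The coalition $T$ does not block, and in particular $c_T$ is not a witness for it. So some agent of $T$ is within $\rho_\eta r_T\le2r_T$ of $X$. Hence
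\[
\dist(x,X)\le4r_T\le0.8\,r_S,
\]
which contradicts Lemma \ref{lem:apollonius}(c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sps}]
Since $L\ge340$, A2 holds. Moreover
\[
-L\ln(1-3\eta)\le\frac{3L\eta}{1-3\eta}<0.0098<\ln\lambda,
\]
so at stage $i$ we have $\lambda^i=R_0<\dots<R_L\le\lambda^{i+1}$.

At each stage, every coalition of $\F$ with radius at most $R_j$ conflicts with a member of $I$, because $I$ has the largest possible size. All these coalitions are deleted. By induction, all radii in $\F$ exceed $\lambda^{i-1}$ at the start of stage $i$. In particular, the algorithm terminates.

\smallskip\noindent{\bf One stage.} Let $S\in\T_G$. If $r_S<r_G$, then replacing $G$ with $S$ would reduce the sum of the radii of $I$. Together with \eqref{eq:threat}, this gives
\begin{equation}
r_G\le r_S\le R_{j+1}.\label{eq:window}
\end{equation}
The families $\T_G$ are disjoint from one another and from $I$. The members of $\T'_G$ conflict pairwise, since otherwise two of them could be added to $J$. So Proposition \ref{prop:one} applies to each pair $(G,\T'_G)$.

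Let $P=\{G\in I:J\cap\T_G\ne\emptyset\}$. Then $|P|\le|J|/2$. The family $(I\setminus P)\cup J$ is a packing in $\F$, and by \eqref{eq:window} its radii are at most $R_{j+1}$. Hence $\alpha_j+|J|/2\le\alpha_{j+1}$, and the choice of $j$ gives
\begin{equation}
|J|\le2\alpha_L/L.\label{eq:extra}
\end{equation}

\smallskip\noindent{\bf Fairness.} Every essential coalition is deleted at some stage. Suppose that a coalition $S$ deleted at stage $i$ $\rho_\eta$-blocks the final output. All members of $I\cup J$ at that stage have radius at most $\lambda^{i+1}<1.02\,r_S$, and all have admissible centers in the output. By Lemma \ref{lem:unique}(b) and (c), $S$ conflicts with exactly one $G\in I$ and threatens it. So $S\in\T_G$.

Suppose that $S$ also conflicts with some $T\in J$. By Lemma \ref{lem:unique}(c), $T$ and $G$ are close, so they conflict. The only member of $I$ that conflicts with $T$ is the one whose family contains $T$. Thus $T$ threatens $G$, and by \eqref{eq:threat} they are not close, a contradiction.

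Therefore $S\in\T'_G$, which contradicts Proposition \ref{prop:one}. By Lemma \ref{lem:essential}, the output is $\rho_\eta$-fair.

\smallskip\noindent{\bf Number of centers.} The members of the packings $I$ from all stages are pairwise disjoint, by the deletion rule. They account for at most $n/q$ centers.

Let $n_i$ be the number of agents that belong to an essential coalition with radius in $(\lambda^{i-1},\lambda^{i+1}]$. At stage $i$ we have $\alpha_L\le n_i/q$. The radii of the essential coalitions containing a given agent lie in an interval of the form $[a,5a)$. Since $\ln5/\ln\lambda+2<165$, this agent is counted in at most $165$ of the numbers $n_i$. By \eqref{eq:extra}, the packings $J$ from all stages account for at most
\[
\frac{2}{Lq}\sum_in_i\le\frac{330\,n}{Lq}\le\frac{\gamma n}{q}
\]
centers. The total is at most $(1+\gamma)n/q$.
\end{proof}

\begin{thebibliography}{99}

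\bibitem{aronov} B. Aronov, M. de Berg, J. Gudmundsson and M. Horton. On $\beta$-plurality points in spatial voting games. {\em ACM Transactions on Algorithms}, 17(3):24, 2021.

\bibitem{aziz} H. Aziz, B. E. Lee, S. Morota Chu and J. Vollen. Proportionally representative clustering. In {\em WINE}, pages 155--171, 2024.

\bibitem{berman} P. Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. {\em Nordic Journal of Computing}, 7(3):178--184, 2000.

\bibitem{chen} X. Chen, B. Fain, L. Lyu and K. Munagala. Proportionally fair clustering. In {\em ICML}, 2019.

\bibitem{cookson1} B. Cookson, E. Deltl and Y. Oh. Improved lower bounds for proportionally fair clustering. arXiv:2606.07285, 2026.

\bibitem{cookson2} B. Cookson, E. Deltl and Y. Oh. Optimally selecting representative agents from a metric space. arXiv:2608.29097, 2026.

\bibitem{unify} B. Cookson, N. Shah and Z. Yu. Unifying proportional fairness in centroid and non-centroid clustering. arXiv:2601.00447, 2026.

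\bibitem{filtser} A. Filtser and O. Filtser. Plurality in spatial voting games with constant $\beta$. arXiv:2005.04799, 2020.

\bibitem{hochbaum} D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. {\em Journal of the ACM}, 32(1):130--136, 1985.

\bibitem{hurkens} C. A. J. Hurkens and A. Schrijver. On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. {\em SIAM Journal on Discrete Mathematics}, 2(1):68--72, 1989.

\bibitem{kellerhals} L. Kellerhals and J. Peters. Proportional fairness in clustering: A social choice perspective. In {\em NeurIPS}, 2024.

\bibitem{li} B. Li, L. Li, A. Sun, C. Wang and Y. Wang. Approximate group fairness for clustering. In {\em ICML}, 2021.

\bibitem{micha} E. Micha and N. Shah. Proportionally fair clustering revisited. In {\em ICALP}, pages 85:1--85:16, 2020.

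\end{thebibliography}

\end{document}
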